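# A Doubly Exponential Lower Bound for Winner-Take-All Emotional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— Here, we ask how many competitive parts a winner-take-all emotional neural network (WTAENN) needs in order to replace a small hidden layer, or to solve a small linear program, exactly. The number can be doubly exponential in the number $n$ of inputs. An explicit sum of $4n$ rectified linear neurons needs at least $2^{2^n-n-1}$ parts. A parametric linear program with one variable and $6n-4$ constraints needs at least $2^{2^{n-1}-n}$ parts, although $6n-4$ would suffice if the competition had bias terms. For fixed $n$, a layer of $k$ neurons can require $\Omega(k^{2^n-1})$ parts, even if the network may choose its own Euclidean metric. The exponent $2^n-1$ is sharp in the limit of widely separated input scales. The proofs show that, for such inputs, a nearest-prototype competition is forced to carry out Fourier–Motzkin elimination.

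*Keywords:* Winner-Take-All; Emotional Neural Networks; Voronoi Diagram; Linear Programming; Model Complexity.

## 1. Introduction

Lotfi and Akbarzadeh-T. [11] introduced the WTAENN and proved its universal approximation property. The network has no hidden layer. It gains capacity from a competition that passes each input to one of several simple parts. Their test problems include selectors and linear programming.

These targets are piecewise linear, as is a layer of rectified linear (ReLU) neurons. With the linear activation, each part can output any affine function, so one might expect about one part per linear region to be enough. This suggests a question on which universal approximation is silent: *how many parts does it take to do the work of $k$ hidden neurons, or of a linear program with $k$ constraints?*

We show that the number of regions is a very poor guide. A layer of $k$ neurons has $O(k^n)$ regions but can need order $k^{2^n-1}$ parts. A maximum of $k$ affine functions has at most $k$ regions but can need order $k^{2^{n-1}}$ parts.

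### 1.1. Related works

Geometrically, the task is to refine a polyhedral partition by a Voronoi diagram. Salzberg et al. [13] studied this task for nearest-neighbor learning. Bishop [3] proved that $O(k^{2.5})$ sites suffice for a planar partition of size $k$. For the related conforming Delaunay and nonobtuse triangulations, quadratic lower bounds come from points that must propagate through a stack of thin strips [3, 7]. Our argument iterates that mechanism through the dimensions. It shows that an $n$-dimensional analogue of Bishop's Voronoi bound must have exponent at least $2^{n-1}$, and so at least $4$ in three dimensions.

Voronoi meshes that approximate smooth surfaces are constructed in [1]. Lower bounds on the number of prototypes are known for Boolean functions [9], where they cannot exceed $2^n$. We know of no earlier lower bound for Voronoi refinement whose exponent grows faster than linearly with the dimension.

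Doubly exponential growth is familiar from cylindrical algebraic decomposition [5] and quantifier elimination [4, 6, 14], and we borrow from that literature the repeated squaring of a family of walls. There, cylindricity is part of the definition of the decomposition. The new point here is that an unrestricted Voronoi diagram is forced to respect the same walls.

The paper is organized as follows. Section 2 states the model and the results. Section 3 proves the elimination principle, and Section 4 derives the lower bounds. Section 5 shows that the exponent is sharp, and Section 6 concludes.

## 2. The Network and the Main Results

The arXiv version of [11] contains the abstract and bibliography but not the equations, so we state in full the form of the model that we use. The input is $p\in[0,1]^n$. Each part has a prototype in $\mathbb R^n$, and the prototypes are distinct. The part whose prototype is nearest to $p$ wins, with ties broken arbitrarily. The output is the amygdala response minus the orbitofrontal response,

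$$E(p)=f\Big(v\cdot p+v_{n+1}\max_j p_j-b_a\Big)-f\big(w\cdot p-b_o\big),\tag{1}$$

computed with the weights of the winning part. The lower bounds use only the nearest-prototype rule and the regularity of a single part.

Throughout, $n\ge2$, the integer $m\ge2$ is even, and $|\cdot|$ is the maximum norm. A ReLU neuron is a function $\max(\ell,0)$ with $\ell$ affine. For $0<\delta<1$ we use coordinates $x$ defined by

$$p_j=p_j^\circ+\delta^jx_j,\qquad p^\circ=(2/3,1/3,\dots,1/3).\tag{2}$$

In these coordinates the competition uses the norm $\big(\sum_j\delta^{2j}x_j^2\big)^{1/2}$. If $\delta R<1/6$, the box $|x|\le R$ lies in the input cube and $\max_jp_j=p_1$ on it. On this box each part is differentiable if $f$ is differentiable, and affine if $f$ is linear.

**Theorem 1 (hidden neurons).** *Let $K=2m^{2^{n-1}}$. There are an explicit sum $T(x)$ of $k=n(m+2)$ ReLU neurons and a box $X$ with the following property. For every $\delta\le K^{-20n}$, a WTAENN has at least*

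$$2^{-n}\,m^{2^n-1}$$

*parts if either*

*(a) its activation is differentiable and it equals $T$ on $X$, or*

*(b) its activation is linear and it is within $K^{-2n}/10$ of $T$ on $X$.*

For example, $n=10$ and $m=2$ give a layer of $40$ neurons that needs at least $2^{1013}$ parts.

**Theorem 2 (linear programs).** *There are $k=2(n-1)m+2n$ affine functions $g_1,\dots,g_k$ such that every WTAENN with differentiable activation that outputs*

$$\min\{y:\ y\ge g_i(p)\text{ for all }i\}$$

*on $[0,1]^n$ has at least $2^{-n}m^{2^{n-1}}$ parts. The same bound holds for the number of sites of any Voronoi diagram that refines the linear regions of this function.*

If a bias could be added to each squared distance, the competition could select the largest $g_i$ directly, as in a power diagram [2]. Then $k$ linear parts would suffice.

The examples above have badly scaled inputs, so one might hope to repair them by learning the metric, as in [12]. This does not help in general.

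**Theorem 3 (learned metrics).** *There is a sum of $n^4(m+2)$ ReLU neurons with the following property. For every positive definite matrix $Q$, a WTAENN that has differentiable activation, competes in the norm $(p^{\mathsf T}Qp)^{1/2}$ and equals this sum on $[0,1]^n$ has at least $2^{-n}m^{2^n-1}$ parts.*

The last result is a converse to Theorem 1(b).

**Theorem 4 (sharpness).** *Let $T(x)$ be continuous, and affine on each chamber of an arrangement of $k\ge2$ hyperplanes. Let $X$ be a compact box. There are WTAENNs with linear activation and at most $4^n(k/2)^{2^n-1}$ parts whose uniform error on $X$ tends to zero as $\delta\to0$.*

For fixed $n$, the worst-case number of parts that a layer of $k$ neurons needs for vanishing error as $\delta\to0$ is therefore $\Theta(k^{2^n-1})$.

## 3. Elimination by Competition

Given $K\ge4$, put

$$\rho_j=K^{-2j},\qquad r_j=K^{3(n+j)},\qquad \tau=\rho_n,\qquad R=K^2r_n=K^{6n+2}.\tag{3}$$

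Call a norm *graded* if $\|z\|^2=\sum_jd_j^2z_j^2$ with $0<d_{j+1}\le K^{-20n}d_j$. A *winner* of $x$ is any prototype nearest to $x$.

### 3.1. Stability of the winner

The first lemma says that a change in a late coordinate of the input hardly moves the early coordinates of the winner. It rests on the classical Lipschitz estimate for nearest points (compare [8, Theorem 4.8]).

**Lemma 1.** *Let $s$ be a winner of $x$ in a norm given by an inner product.*

*(a) Every point of the segment $(x,s]$ has $s$ as its only winner.*

*(b) Suppose that the norm is graded and $|x|,|s|\le R$. Then there is $x'$ with $|x'-x|\le\tau$ such that the following holds. If $|\tilde x|\le R$ and $\tilde x$ differs from $x'$ only in coordinate $j$, then every winner $\tilde s$ of $\tilde x$ satisfies*

$$|\tilde s_l-s_l|\le\tau\quad\text{for all }l<j.$$

**Proof.** Let $x'=(1-t)x+ts$ with $0<t\le1$, and let $\tilde s$ be a winner of any point $\tilde x$. The function $h(z)=\|z-\tilde s\|^2-\|z-s\|^2$ is affine, with Lipschitz constant $2\|s-\tilde s\|$. Since $h(x)\ge0$ and $h(s)=\|s-\tilde s\|^2$, we have $h(x')\ge t\|s-\tilde s\|^2$. Also $h(\tilde x)\le0$. Hence

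$$\|s-\tilde s\|\le\frac2t\,\|\tilde x-x'\|.\tag{4}$$

Taking $\tilde x=x'$ proves (a).

For (b), take $t=\tau/(2R)$. Then $|x'-x|\le\tau$ and $\|\tilde x-x'\|\le2Rd_j$. For $l<j$, inequality (4) gives

$$|s_l-\tilde s_l|\le\frac{8R^2}{\tau}\cdot\frac{d_j}{d_l}\le8K^{4-6n}\le\tau.\qquad\blacksquare$$

### 3.2. Walls whose number is squared at each step

Let $1\le q\le n$, and let $A$ be a $q\times q$ matrix acting on $x_1,\dots,x_q$. Start with

$$Y_{q,i}(x)=(Ax)_i,\qquad V_{q,i}=\{0,1,\dots,m-1\}\qquad(1\le i\le q).$$

For $j=q,\dots,2$ and $1\le i<j$, define

$$Y_{j-1,i}=Y_{j,i}+\beta_{j,i}Y_{j,i+1},\qquad V_{j-1,i}=V_{j,i}+\beta_{j,i}V_{j,i+1},\tag{5}$$

where $\beta_{j,i}$ is chosen to cancel $x_j$. Thus $Y_{j,i}$ is a linear form in $x_1,\dots,x_j$. The functions $\pm(Y_{j,i}-v)$ with $v\in V_{j,i}$ are the *walls of level $j$*.

Call $A$ *free* if every $Y_{j,i}$ has a nonzero coefficient at $x_j$ and every $V_{j,i}$ has the largest possible size, $m^{2^{q-j}}$. A number $K\ge4$ is a *bound* for a free matrix if:

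- the absolute values of the coefficients of each $Y_{j,i}$ sum to at most $K$;
- the coefficient of $x_j$ in $Y_{j,i}$ has absolute value at least $1/K$;
- every $|\beta_{j,i}|$ is at most $K$;
- the points of each $V_{j,i}$ lie in $[-K,K]$ and are at least $1/K$ apart.

**Lemma 2.** *There is an explicit rational free matrix with bound $2m^{2^{q-1}}$. There is also a matrix that remains free under every permutation of its columns.*

**Proof.** Let $B_j=m^{2^{q-j}}$. For $j=1,\dots,q$, define

$$Y_{j,1}=x_j,\qquad Y_{j,i+1}=\frac{Y_{j-1,i}-Y_{j,i}}{B_j}\quad(1\le i<j),$$

and let the forms $Y_{q,i}$ be the rows of $A$. Then (5) holds with $\beta_{j,i}=B_j$. Since $B_{j-1}=B_j^2$, we get $V_{j,i}=\{0,\dots,B_j-1\}$.

By induction, the absolute values of the coefficients of each form sum to at most $1$. The coefficient of $x_j$ in $Y_{j,i}$ is $(-B_j)^{1-i}$, and $B_j^{j-1}\le B_1$. So $2B_1$ is a bound.

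Freeness is the nonvanishing of finitely many rational functions of the entries of $A$. They are all defined and nonzero at the matrix just built. Hence almost every matrix is free, and almost every matrix is free in all $q!$ column orders. $\blacksquare$

### 3.3. The elimination principle

Say that *level $j$ is respected* if, for every wall $L$ of level $j$, every $x$ with $|x|\le r_j$ and every winner $s$ of $x$,

$$L(x)\ge\rho_j\ \Longrightarrow\ L(s)\ge-\rho_j.\tag{6}$$

**Proposition 1.** *Let $A$ be free with bound $K$, and let the norm be graded. Suppose that level $q$ is respected, and that every winner $s$ of a point with $|x|\le r_n$ satisfies $|s|\le R$. Then:*

*(a) all levels are respected;*

*(b) there is a set $P\subset[-r_1,r_1]^q$ of $2^{-q}m^{2^q-1}$ points such that two inputs in $[-r_1,r_1]^n$ have no common winner if their first $q$ coordinates form distinct points of $P$.*

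**Proof.** (a) Assume that level $j\ge2$ is respected, and let $L$ be a wall of level $j-1$. By (5),

$$L=L_1+\beta L_2,$$

where $L_1,L_2$ are walls of level $j$ and $0<\beta\le K$. Let $|x|\le r_{j-1}$ and $L(x)\ge\rho_{j-1}=K^2\rho_j$, and let $s$ be a winner of $x$.

Take $x'$ from Lemma 1(b). Change its $j$th coordinate to obtain a point $\tilde x$ with $L_1(\tilde x)=\rho_j$. Then

$$|\tilde x_j|\le K\big(K(r_{j-1}+1)+K+1\big)\le K^3r_{j-1}=r_j,$$

so $|\tilde x|\le r_j$. Since $L$ does not involve $x_j$, and $\tau\le\rho_j$,

$$\beta L_2(\tilde x)=L(x')-\rho_j\ge(K^2-K-1)\rho_j\ge K\rho_j.$$

Thus $L_2(\tilde x)\ge\rho_j$ as well. For a winner $\tilde s$ of $\tilde x$, applying (6) to $L_1$ and $L_2$ gives $L(\tilde s)\ge-(1+K)\rho_j$.

The first $j-1$ coordinates of $s$ and $\tilde s$ differ by at most $\tau$. Therefore

$$L(s)\ge-(1+2K)\rho_j\ge-\rho_{j-1},$$

and level $j-1$ is respected.

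(b) For each $j$, list $V_{j,1}$ in increasing order and pair off consecutive points. This gives $m^{2^{q-j}}/2$ disjoint intervals. Their lengths and mutual distances are at least $1/K>2\rho_j$.

Choose one interval for each $j$, and solve the triangular system that sets each $Y_{j,1}(x)$ equal to the midpoint of the chosen interval. By induction, $|x_j|\le K^{3j}\le r_1$. Let $P$ consist of all these solutions. Its size is

$$\prod_{j=1}^q\frac{m^{2^{q-j}}}2=2^{-q}m^{2^q-1}.$$

By (a), a winner $s$ of such an input has $Y_{j,1}(s)$ within $\rho_j$ of the chosen interval, for every $j$. So $s$ determines all the chosen intervals. $\blacksquare$

## 4. Proofs of the Lower Bounds

In this section $X=\{x:|x|\le R\}$.

### 4.1. Hidden neurons

**Proof of Theorem 1.** Take the explicit matrix of Lemma 2 with $q=n$. Let $T$ be the sum of $\max(\ell,0)$ over the $n(m+2)$ functions

$$\ell=(Ax)_i-v\quad(1\le i\le n,\ v=0,\dots,m-1),\qquad \ell=x_j\pm R/2\quad(1\le j\le n).\tag{7}$$

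For $\delta\le K^{-20n}$, the norm of the competition is graded and $\delta R<1/6$.

Let $s$ be a winner of $x\in X$. We claim that no $\ell$ in (7) takes both a value $\ge\tau$ and a value $\le-\tau$ on $[x,s]\cap X$. Otherwise, consider the subsegment on which $|\ell|\le\tau/2$. By Lemma 1(a), a single part produces the output there.

- In case (a), that output is differentiable along the subsegment. But $T$ is a sum of convex functions, one of which has a corner at the midpoint, so $T$ has a corner there too.
- In case (b), that output is affine. The second difference of $T$ at the two ends and the midpoint is at least $\tau/2$. So the error at one of these points is at least $\tau/8>K^{-2n}/10$.

Both cases are contradictory, which proves the claim.

Now let $|x|\le r_n\le R/16$. The claim for $\ell=x_j\pm R/2$ shows that $[x,s]$ does not reach the boundary of $X$, so $|s|\le R$. The claim for the other functions in (7) then says that level $n$ is respected. Proposition 1(b) gives the bound. $\blacksquare$

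**Remark.** Suppose that $f$ is differentiable except at $b$ points, as for the ReLU, saturating linear and threshold activations. Then a part has at most $2b$ points of nondifferentiability on a segment in $X$. Replace each neuron in (7) by $2b+1$ parallel neurons with distinct corners in $|\ell|<\tau/2$. The same proof gives the bound of Theorem 1(a) for this target, which has $(2b+1)n(m+2)$ neurons.

### 4.2. Linear programs

**Proof of Theorem 2.** Take the explicit matrix of Lemma 2 with $q=n-1$, its bound $K$, and $\delta=K^{-20n}$. List the $h=qm$ functions $(Ax)_i-v$ as $\ell_1,\dots,\ell_h$. They do not involve $x_n$, and $h\le r_1$.

Put $\eta=1/(8KR)$, so that $\eta|\ell_i|\le1/4$ on $X$. Define the *inner pieces* of index $i$ by

$$g_{i,\pm}(x)=2ix_n-i^2\pm\eta\,\ell_i(x).$$

Define $2n$ *outer pieces* $\Lambda(\pm x_j-R/2)$, where $\Lambda R/4$ exceeds every $|g_{i,\pm}|$ on $X$. The value of the linear program is the maximum $T$ of all the pieces. A piece is *active* where it equals $T$. Three facts will be used.

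1. Only inner pieces are active on $|x|\le R/4$, and only outer pieces are active on the boundary of $X$. This follows from the choice of $\Lambda$.
2. If $|x|\le R/4$ and $x_n=i\in\{1,\dots,h\}$, only pieces of index $i$ are active. Indeed, $g_{i',\pm}=i^2-(i-i')^2\pm\eta\ell_{i'}$ there.
3. Inner pieces whose indices differ by at least $2$ are never active together in $X$. Indeed, the sequence $i\mapsto2ix_n-i^2+\eta|\ell_i|$ has second differences at most $-3/2$.

Let $|x|\le r_n$, and let $s$ be a winner of $x$. Under either hypothesis of the theorem, $T$ is affine on $[x,s]\cap X$. For a network, this holds because $T$ is piecewise affine and, by Lemma 1(a), differentiable along the interior of that segment. For a Voronoi refinement, it holds because the segment lies in one cell.

A piece that is active at the midpoint of the segment is then active on all of it. By fact 1, it is an inner piece, and the segment does not reach the boundary of $X$. Hence

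$$|s|\le R,\quad\text{and some inner piece is active at both }x\text{ and }s.\tag{8}$$

We check that level $q$ is respected. Let $L=\pm\ell_i$, $|x|\le r_q$ and $L(x)\ge\rho_q=K^2\tau$, and let $s$ be a winner of $x$. Take $x'$ from Lemma 1(b), and replace its last coordinate by $i$ to obtain $\tilde x$.

Then $|\tilde x|\le r_n$ and $L(\tilde x)>0$. By fact 2, the only active piece at $\tilde x$ is $2ix_n-i^2+\eta L$. By (8), it is also active at a winner $\tilde s$ of $\tilde x$, which forces $L(\tilde s)\ge0$. Lemma 1(b) now gives $L(s)\ge-K\tau\ge-\rho_q$.

Proposition 1 therefore applies. Consider the inputs $(u,i)$ with $u\in P$ and $i=2,4,\dots,h$. Inputs with different $u$ have no common winner, by Proposition 1(b). Inputs with different $i$ have none, by (8) and facts 2 and 3. So the number of prototypes is at least

$$\frac h2\cdot2^{-q}m^{2^q-1}\ge2^{-n}m^{2^{n-1}}.\qquad\blacksquare$$

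Inside $X$, the region of an inner piece has at most $2n+5$ facets. For fixed $n$, the whole partition of $X$ thus has $O(k)$ faces. In particular, a three-dimensional partition of total size $O(k)$ can require $\Omega(k^4)$ Voronoi sites.

### 4.3. Learned metrics

No single metric can undo many different rescalings at once. Let $D_t=\operatorname{diag}(\gamma^{t},\gamma^{2t},\dots,\gamma^{nt})$.

**Lemma 3.** *There is $C=C(n)\ge1$ with the following property. For $0<\gamma<1/C$ and every positive definite $Q$, there is $t\in\{1,\dots,n^3\}$ such that, after a permutation of the coordinates,*

$$D_tQD_t=U^{\mathsf T}\operatorname{diag}(d_1^2,\dots,d_n^2)\,U.$$

*Here $U$ is unit upper triangular, and all the numbers $d_{j+1}/d_j$ and $|U_{jl}|$ with $l>j$ are at most $\sqrt{C\gamma}$.*

**Proof.** The principal minor of $D_tQD_t$ on an index set $I$ equals $\gamma^{2t\,w(I)}\det Q_I$, where $w(I)=\sum_{j\in I}j$. Let $M_r(t)$ be the largest principal minor of size $r$.

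As a function of real $t$, $\log M_r$ is convex and piecewise linear, with at most $r(n-r)+1$ slopes. These functions have fewer than $n^3$ breakpoints in all. Choose $t\in\{1,\dots,n^3\}$ such that each of them is linear on $[t-\frac12,t+\frac12]$, and write the slope of $\log M_r$ there as $2w_r\log\gamma$. Comparison at the appropriate end of this interval shows that

$$\text{a principal minor of size }r\text{ with }w(I)\ne w_r\text{ is at most }\gamma M_r(t).\tag{9}$$

Apply Cholesky factorization to $D_tQD_t$, always pivoting on the largest diagonal entry (see [10]). This gives a factorization of the stated form with $d_1\ge\dots\ge d_n>0$ and $|U_{jl}|\le1$. By the Cauchy–Binet formula,

$$M_r(t)\le C\,d_1^2\cdots d_r^2.$$

The product on the right is the minor on the set $I_r$ of the first $r$ pivots. Since $C\gamma<1$, (9) forces $w(I_r)=w_r$.

Replacing the $r$th pivot by a later index $l$ changes $w$. By (9), the resulting minor is at most $C\gamma\,d_1^2\cdots d_r^2$. So, after $r-1$ elimination steps, the diagonal entry at $l$ is at most $C\gamma d_r^2$. That entry is at least $d_r^2U_{rl}^2$, and it is at least $d_{r+1}^2$ when $l$ is the next pivot. $\blacksquare$

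**Proof of Theorem 3.** Take an $n\times n$ matrix $A$ that is free in every column order, and a common bound $K$ for all the orders. Define $T$ by (7). For a small $\gamma$ depending only on $n$ and $K$, the target is

$$T^*(p)=\sum_{t=1}^{n^3}T\big(D_t^{-1}(p-p^\circ)\big).$$

Given $Q$, choose $t$ and the permutation by Lemma 3. Work in the coordinates $x=D_t^{-1}(p-p^\circ)$, permuting them and the columns of $A$ accordingly.

All terms of $T^*$ are convex, so their corners do not cancel. As in case (a) of Section 4.1, a segment from an input to its winner cannot cross any hyperplane of (7) inside $X$. Hence, if $|x|<R/2$ and $s$ is a winner of $x$, then $|s|\le R/2$. Moreover, $L(x)>0$ implies $L(s)\ge0$ for every wall $L$ of level $n$.

Now pass to the coordinates $z=Ux$. For small $\gamma$, the norm is graded in these coordinates, and both $U$ and $U^{-1}$ move each point of $X$ by at most $\tau/(2K)$. Let $|z|\le r_n$. Then $|x|<R/2$, every winner $Us$ of $z$ satisfies $|Us|\le R$, and

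$$L(z)\ge\tau\ \Longrightarrow\ L(x)>0\ \Longrightarrow\ L(s)\ge0\ \Longrightarrow\ L(Us)\ge-\tau.$$

So Proposition 1 applies in the coordinates $z$ and gives the bound. $\blacksquare$

## 5. Sharpness of the Exponent

We form the cylindrical decomposition of the arrangement [5] and realize a refinement of it as a limit of competitions. Write $x_{<j}=(x_1,\dots,x_{j-1})$.

**Proof of Theorem 4.**

*Step 1: the decomposition.* Write each hyperplane as a graph $x_j=a(x_{<j})$, and call $j$ its level. For $j=n,\dots,2$ and each pair of distinct graphs $a,a'$ of level $j$, add the hyperplane $a=a'$ if it is nonempty. It has a lower level.

If there are at most $b$ hyperplanes of level at most $j$, with $b\ge2$, then this step leaves at most $b^2/2$ of level below $j$. So the final number $k_j$ of level $j$ satisfies

$$k_j\le2(k/2)^{2^{n-j}}.\tag{10}$$

The hyperplanes of level below $j$ divide $\mathbb R^{j-1}$ into open chambers. Over each chamber, the graphs of level $j$ are strictly ordered.

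*Step 2: a tree of points.* A node of depth $j-1$ is a point $u$ in a chamber of $\mathbb R^{j-1}$, the root being the point of $\mathbb R^0$. Let $a_1<\dots<a_{k_j}$ be the graphs over that chamber. The children of $u$ are the points $(u,a_i(u)\pm\eta)$, where $\eta>0$ is less than half of every gap between the values $a_i(u)$. If $k_j=0$, the only child is $(u,0)$.

Let $z_1<z_2<\cdots$ be the last coordinates of the children. Let $w_1,w_2,\dots$ be the affine functions

$$a_1,\ \tfrac12(a_1+a_2),\ a_2,\ \tfrac12(a_2+a_3),\ \dots,\ a_{k_j}.$$

Then $w_\nu(u)=(z_\nu+z_{\nu+1})/2$. Put $g_1=0$ and $g_{\nu+1}=g_\nu-(z_{\nu+1}-z_\nu)\nabla w_\nu$. Give the $\nu$th child the score

$$\varphi_\nu(x)=(x_j-z_\nu)^2-2g_\nu\cdot(x_{<j}-u).$$

A direct calculation gives

$$\varphi_{\nu+1}(x)-\varphi_\nu(x)=2(z_{\nu+1}-z_\nu)\big(w_\nu(x_{<j})-x_j\big).$$

So if child $\nu$ has the least score, then $w_{\nu-1}\le x_j\le w_\nu$, with missing bounds omitted. If also $x_{<j}$ lies in the closure of the chamber of $u$, then $(x_1,\dots,x_j)$ lies in the closure of the chamber of that child.

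*Step 3: the prototypes.* Suppose that $u$ has been given a position $c(\delta)$ that tends to $u$ as $\delta\to0$. Give its $\nu$th child the position

$$\big(c(\delta)+e,\ z_\nu\big),\qquad e_l=\delta^{2(j-l)}(g_\nu)_l\quad(l<j).$$

With the weights $\delta^{2l}$, the squared distance from $(x_1,\dots,x_j)$ to this position equals the squared distance from $x_{<j}$ to $c(\delta)$ plus

$$\delta^{2j}\big(\varphi_\nu(x)+o(1)\big),\tag{11}$$

uniformly on $X$.

The positions of the leaves are the prototypes. Each leaf outputs the affine function that agrees with $T$ on its chamber. By (10), the number of leaves is at most

$$\prod_{j=1}^n\max(1,2k_j)\le4^n(k/2)^{2^n-1}.$$

*Step 4: convergence.* Suppose that the error does not tend to zero. Along a sequence $\delta\to0$, there are then inputs $x_\delta\to x$ in $X$, all won by the same leaf, at which the error stays bounded below.

Compare this leaf with a leaf whose path first branches from it at depth $j$. By (11), the difference of their squared distances, divided by $\delta^{2j}$, tends to the difference of the scores at $x$ of their ancestors of depth $j$. So every node on the winning path has the least score at $x$ among its siblings.

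By Step 2 and induction on $j$, the point $x$ lies in the closure of the chamber of the winning leaf. The output of that leaf therefore equals $T$ at $x$. By continuity, the error at $x_\delta$ tends to zero, a contradiction. $\blacksquare$

## 6. Conclusions

Replacing hidden neurons by a nearest-prototype competition can have a doubly exponential cost. When the input scales are widely separated, a competition that respects two walls must also respect the projection of their intersection. The number of walls is then squared once for each coordinate. Learning a global Euclidean metric does not remove this cost. For the linear programs of Theorem 2, one bias per prototype does.

Two limitations should be noted. The hard targets are very ill-conditioned: at $\delta=K^{-20n}$, the weights in Theorem 1 have up to $O(n^22^n\log m)$ bits, and the tolerated error is doubly exponentially small. Also, Theorem 4 matches the lower bound only in the limit of separated scales. No upper bound for exact representation with arbitrary weights is claimed here.

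## References

[1] Abdelkader, A., Bajaj, C. L., Ebeida, M. S., Mahmoud, A. H., Mitchell, S. A., Owens, J. D., & Rushdi, A. A. (2018). Sampling conditions for conforming Voronoi meshing by the VoroCrust algorithm. Symposium on Computational Geometry. arXiv:1803.06078.

[2] Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. SIAM Journal on Computing, 16(1), 78-96.

[3] Bishop, C. J. (2016). Nonobtuse triangulations of PSLGs. Discrete & Computational Geometry, 56(1), 43-92. arXiv:2007.10041.

[4] Brown, C. W., & Davenport, J. H. (2007). The complexity of quantifier elimination and cylindrical algebraic decomposition. Proceedings of ISSAC 2007, 54-60.

[5] Collins, G. E. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. Lecture Notes in Computer Science, 33, 134-183.

[6] Davenport, J. H., & Heintz, J. (1988). Real quantifier elimination is doubly exponential. Journal of Symbolic Computation, 5, 29-35.

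[7] Edelsbrunner, H., & Tan, T. S. (1993). An upper bound for conforming Delaunay triangulations. Discrete & Computational Geometry, 10, 197-213.

[8] Federer, H. (1959). Curvature measures. Transactions of the American Mathematical Society, 93, 418-491.

[9] Hajnal, P., Liu, Z., & Turán, G. (2022). Nearest neighbor representations of Boolean functions. Information and Computation, 285, 104879.

[10] Higham, N. J. (2002). Accuracy and Stability of Numerical Algorithms (2nd ed.), Chapter 10. SIAM.

[11] Lotfi, E., & Akbarzadeh-T., M.-R. (2015). A winner-take-all approach to emotional neural networks with universal approximation property. arXiv:1511.02426.

[12] Schneider, P., Biehl, M., & Hammer, B. (2009). Adaptive relevance matrices in learning vector quantization. Neural Computation, 21(12), 3532-3561.

[13] Salzberg, S., Delcher, A. L., Heath, D., & Kasif, S. (1995). Best-case results for nearest-neighbor learning. IEEE Transactions on Pattern Analysis and Machine Intelligence, 17(6), 599-608.

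[14] Weispfenning, V. (1988). The complexity of linear problems in fields. Journal of Symbolic Computation, 5, 3-27.
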